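\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\textbf{Minimax mesh rates for learning L\'evy densities via adaptive RKHS regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a L\'evy density can be recovered from pairs of snapshots of a nonlocal Fokker--Planck equation, sampled with mesh size $h$ and time step $\tau\le h$. For probability densities with three bounded derivatives and a source condition of any order $\beta>0$, the minimax error is of order
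\[
\Big(\frac{h^3}{h^2+\tau}\Big)^{\beta/(\beta+1)}+\tau^\beta .
\]
Yang, Lu, Gao, Wei and Duan proved the rate $h^{\beta/(\beta+4)}$ for an adaptive RKHS estimator, with saturation at $h^{1/2}$. We show that their estimator attains $h^{\beta/(\beta+1)}$ for $\beta\le4$, without their assumptions of spectral decay and constant exploration measure. This rate is minimax when $\tau\le h^2$. A new estimator based on Duhamel's formula is minimax for all $\beta$ and all $\tau\le h$. For $\tau=h$ and $\beta\ge1$ its rate is $h^{2\beta/(\beta+1)}$. The lower bounds come from exact probability solutions that have different L\'evy densities and identical grid values.

\medskip\noindent\textbf{Keywords}: L\'evy density; nonlocal Fokker--Planck equation; RKHS; minimax rate; aliasing
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We study the recovery of the jump law in the scalar SDE
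\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t+dL_t
\]
from grid values of the probability density $p$ of $X_t$. The coefficients $b$ and $\sigma$ are given. The pure-jump process $L_t$ is independent of the Brownian motion $B_t$ and has L\'evy measure $\phi(|y|)\,dy$, with an unknown $\phi$ supported in $(0,R_0]$. The density solves
\begin{equation}\label{eq:FP}
\partial_tp=Ap+R_\phi p,\qquad Av=\tfrac12(\sigma^2v)''-(bv)',\qquad R_\phi v=\int_0^{R_0}\phi(r)\,Q[v](\cdot,r)\,dr,
\end{equation}
where $Q[v](x,r)=v(x+r)+v(x-r)-2v(x)$. For $\phi$, this is an integral equation of the first kind. Its kernel and its right-hand side must both be computed from samples with mesh size $h=\Delta x$ and time step $\tau=\Delta t$.

L\'evy measures are most often estimated from increments of a trajectory, observed at high or low frequency \cite{CG,NR}. For density data, Yang, Lu, Gao, Wei and Duan \cite{Y} combined finite differences with the data-adaptive reproducing kernel Hilbert space (RKHS) of \cite{LLA}. Their Theorem~3.2 is the result closest to ours. For $\tau\le h$, under a source condition of order $\beta$, polynomial spectral decay and a constant exploration measure, it gives the rate $h^{\bar\beta/(\bar\beta+4)}$, where $\bar\beta=\min\{\beta,4\}$. Even when the numerical error is ignored, the exponent obtained there stays below $\bar\beta/(\bar\beta+2)$ \cite[Remark~3.3]{Y}.

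Other work on learning kernels in operators treats random noise in observed outputs. It provides minimax rates in the sample size \cite{ZWL,LLZ} and rates in the small-noise limit \cite{LL,WLY}. In deterministic regularization theory, errors of size $\delta$ in the operator and the data lead to the classical rate $\delta^{\beta/(\beta+1)}$ \cite{EHN,PV,Tau}. That theory takes $\delta$ as given. Here the samples are exact and the operator is tied to $\phi$ through \eqref{eq:FP}, so one has to find out how much information the grid actually loses. The interaction of spatial aliasing with an unknown evolution is also studied in dynamical sampling \cite{Tang}, for discrete convolution operators.

In this work, we show that the effective error level is $h^3/(h^2+\tau)$, and that the motion of the density within one time step costs a further $\tau^\beta$. The contributions are the following; see also Table~\ref{tab:rates}.
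\begin{itemize}
\item For the estimator of \cite{Y} itself, we raise the exponent from $\bar\beta/(\bar\beta+4)$ to $\bar\beta/(\bar\beta+1)$ (Theorem~\ref{thm:FD}). The bound holds on all of $(0,R_0]$ and needs neither spectral decay nor a constant exploration measure. This part adapts classical perturbation arguments to an estimated weight that vanishes at $r=0$.
\item We construct a Duhamel estimator that treats every $\beta>0$ and, for $\tau=h$ and $\beta\ge1$, doubles the exponent $\beta/(\beta+1)$ (Theorem~\ref{thm:Du}). It requires no ellipticity and no second time derivative.
\item We prove matching lower bounds for all estimators, for all $\beta>0$ and all $\tau\le h$ (Theorem~\ref{thm:minimax}). In particular, reducing the time step from $h$ to $h^2$ makes the problem strictly harder.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Exponent of $h$ in the $L^2_\rho$ error.}\label{tab:rates}
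\begin{tabular}{lcccc}
\toprule
& general $\beta$ & $\beta=1$ & $\beta=4$ & $\beta\to\infty$\\
\midrule
\cite[Theorem 3.2]{Y} & $\bar\beta/(\bar\beta+4)$ & $1/5$ & $1/2$ & $1/2$\\
Same estimator, Theorem~\ref{thm:FD} & $\bar\beta/(\bar\beta+1)$ & $1/2$ & $4/5$ & $4/5$\\
Minimax, $\tau\le h^2$ & $\beta/(\beta+1)$ & $1/2$ & $4/5$ & $1$\\
Minimax, $\tau=h$ & $\min\{\beta,2\beta/(\beta+1)\}$ & $1$ & $8/5$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:est} defines the estimators. Section~\ref{sec:conv} states the theorems and derives them from five lemmas, which are proved in Appendix~\ref{app}. Section~\ref{sec:end} lists some remaining questions.

\paragraph{Preliminaries and notations.}
For an interval $I$, put $I^a=I+[-a,a]$. Fix $0<R_0<L$ and an arbitrary margin $d>0$, and let
\[
D=[-L+R_0,L-R_0],\qquad \Omega=[-L,L],\qquad W=\Omega^{4d},\qquad U=W^{R_0}.
\]
The regression is carried out on $D$, which is $\Omega_{R_0}$ in \cite{Y}, and samples are taken in $W$. The space $Y=L^2(D)^N$ has the norm $\|y\|_Y^2=\frac1N\sum_i\|y_i\|_{L^2(D)}^2$. Sobolev norms without a stated domain are taken on $\R$, and $|T|=(T^*T)^{1/2}$. Throughout, $0<\tau\le h\le h_0$ with $h_0$ small. The constants $c,C,h_0$ may depend on the intervals, on fixed cutoff functions and on the parameters $s,\beta,m,B,R,\rho_0$ below. They never depend on $h,\tau,\lambda$ or $N$.

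\section{Adaptive kernel regression from grid data}\label{sec:est}

\subsection{The data and the adaptive RKHS}

Let $p_1,\dots,p_N$ be probability solutions of \eqref{eq:FP} on $[0,\tau]$ with the same L\'evy density $\phi^*\ge0$. The data are
\begin{equation}\label{eq:data}
\{\,p_i(0,x_j),\ p_i(\tau,x_j)\ :\ x_j=jh\in W,\ 1\le i\le N\,\}.
\end{equation}
Consecutive snapshots of one solution, as in \cite{Y}, are the case $p_i(t)=p(t_i+t)$. Write $Q=(Q[p_i(0)])_i$ and $f=(R_{\phi^*}p_i(0))_i\in Y$, and let $Z=\frac1N\sum_i\int_0^{R_0}\!\int_D|Q_i|\,dx\,dr$.

To a kernel $q=(q_i(x,r))_i$ on $D\times(0,R_0]$ we associate
\[
\cR_q\phi=\int_0^{R_0}q(\cdot,r)\phi(r)\,dr,\qquad
\rho_q(r)=\frac1{ZN}\sum_i\int_D|q_i(x,r)|\,dx,\qquad
T_qu=\cR_q\big(u/\sqrt{\rho_q}\big),
\]
where $T_q$ acts from $L^2(0,R_0)$ to $Y$. The automatic reproducing kernel of \cite{LLA,Y} is
\[
\overline G_q(r,r')=\frac{\langle q(\cdot,r),q(\cdot,r')\rangle_Y}{\rho_q(r)\rho_q(r')}.
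\]
The isometry $\phi\mapsto\sqrt{\rho_q}\,\phi$ turns its integral operator on $L^2_{\rho_q}$ into $T_q^*T_q$. For $m>0$ set
\[
\cH_q^m=\rho_q^{-1/2}\operatorname{Ran}|T_q|^m,\qquad \|\phi\|_{\cH^m_q}=\big\||T_q|^{-m}(\sqrt{\rho_q}\,\phi)\big\|_{L^2},
\]
with the inverse taken on $(\ker T_q)^\perp$. Then $\cH_q^1$ is the RKHS of $\overline G_q$, and the $\cH_q^m$ are the fractional spaces of \cite{LL}. For $q=Q$ we write $\rho$ for the exploration measure $\rho_Q$, $T$ for $T_Q$, and $\cL$ for the integral operator of $\overline G_Q$ on $L^2_\rho$.

\subsection{The finite-difference estimator}

In this subsection $L,R_0\in h\mathbb Z$. Let $M$ be the number of nodes in $D$. Split $D$ into $M$ equal cells, so that each node lies in its own cell. For $x$ in the cell of $x_j$ and $r\in((k-1)h,kh]$, put
\begin{equation}\label{eq:qFD}
q_i(x,r)=Q_i(x_j,kh),\qquad \tilde f_i(x)=\frac{p_i(\tau,x_j)-p_i(0,x_j)}{\tau}-(A_hp_i(0))(x_j).
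\end{equation}
Here $A_h$ replaces the two derivatives in $A$ by the standard second-order differences, centered inside $D$ and one-sided at its endpoints. Define
\begin{equation}\label{eq:FD}
\hat\phi^{\rm FD}_\lambda=\argmin_{\phi\in\cH_q^1}\ \|\cR_q\phi-\tilde f\|_Y^2+\lambda\|\phi\|_{\cH_q^1}^2 .
\end{equation}
This is the estimator (2.23) of \cite{Y}. That paper gives each node the weight $h$ in place of $|D|/M$, which multiplies both terms in \eqref{eq:FD} by the same factor.

\subsection{The Duhamel estimator}

Fix smooth cutoffs $\chi,\chi_1$ with values in $[0,1]$. We take $\chi$ supported in the interior of $W$ and equal to $1$ on $\Omega^{3d}$, and $\chi_1$ supported in $U$ and equal to $1$ on $\operatorname{supp}\chi+[-R_0,R_0]$. Let $S(t)$ be the semigroup on $L^2(\R)$ generated by the known operator
\[
A_\tau v=\tfrac12(\chi_1\sigma^2v)''-(\chi_1bv)'+\tau^2v''.
\]
The last term allows $\sigma$ to vanish. Let $I_hv(x)=\sum_jv(jh)\frac{\sin\pi(x/h-j)}{\pi(x/h-j)}$ denote sinc interpolation. From the data \eqref{eq:data} we form
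\begin{equation}\label{eq:qDu}
P_i^h=I_h(\chi p_i(0)),\qquad q_i=Q[P_i^h],\qquad y_i=\frac{I_h(\chi p_i(\tau))-S(\tau)P_i^h}{\tau}.
\end{equation}
We approximate the density between the two snapshots by $\tilde p_i(t)=S(t)P_i^h+ty_i$. Inserting it into Duhamel's formula, in the spirit of exponential integrators \cite{HO}, gives a model that is linear in $\phi$:
\[
(K\phi)_i=\frac1\tau\int_0^\tau S(\tau-t)R_\phi\tilde p_i(t)\,dt .
\]
With all functions restricted to $D$, the estimator is
\begin{equation}\label{eq:Du}
\hat\phi^{\rm Du}_\lambda=\argmin_{\phi\in\cH_q^m}\ \|K\phi-y\|_Y^2+\lambda\|\phi\|_{\cH_q^m}^2 .
\end{equation}
In both estimators, $Z$ enters only as a constant factor in the penalty. Since $Z\asymp1$ under the assumptions below, it may be replaced by $1$, which changes $\lambda$ by a bounded factor.

\section{Convergence and optimality of the regularized estimators}\label{sec:conv}

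\subsection{Main results}

\begin{assumption}[Regularity]\label{A1}
For an integer $s\ge3$, all $i$ and all $t\in[0,\tau]$, the norms
\[
\|b\|_{W^{2,\infty}(U)},\quad\|\sigma^2\|_{W^{3,\infty}(U)},\quad\|p_i(t)\|_{W^{s,\infty}(U)},\quad\|\partial_tp_i(t)\|_{W^{s-2,\infty}(U)}
\]
are at most $B$.
\end{assumption}

\begin{assumption}[Exploration]\label{A2}
For some $\rho_0>0$, we have $Z\rho(r)\ge\rho_0r^2$ on $(0,R_0]$.
\end{assumption}

\begin{assumption}[Source condition]\label{A3}
For some $\beta>0$, we have $\phi^*=\cL^{\beta/2}w$ with $\|w\|_{L^2_\rho}\le R$.
\end{assumption}

For $s=3$, the norms in \ref{A1} are those of Assumption~H1$'$ and Remark~3.4 in \cite{Y}, and \ref{A3} is the source condition used there. Assumption~H1$'$ also requires the densities to be supported in $D$. We do not require this, and the next lemma shows that it is stronger than \ref{A2}.

\begin{lemma}\label{lem:explore}
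Assume \ref{A1} and $\max_Dp_i(0)\ge\gamma+\max_{\Omega\setminus\operatorname{int}D}p_i(0)$ for all $i$, with $\gamma>0$. Then \ref{A2} holds with $\rho_0$ depending only on $B,\gamma,L,R_0$. This applies, with $\gamma=1/|D|$, to densities supported in $D$.
\end{lemma}

We begin with the finite-difference estimator. Its time truncation error is
\[
\omega=\max_i\big\|\tau^{-1}(p_i(\tau)-p_i(0))-\partial_tp_i(0)\big\|_{L^\infty(D)}.
\]

\begin{theorem}\label{thm:FD}
Assume \ref{A1}--\ref{A3} with $s=3$, and let $\bar\beta=\min\{\beta,4\}$. For $0<\lambda\le1$,
\begin{equation}\label{eq:FDbound}
\|\hat\phi^{\rm FD}_\lambda-\phi^*\|_{L^2_\rho}\le C\big(\lambda^{\bar\beta/4}+(h+\omega)\lambda^{-1/4}\big).
\end{equation}
Suppose in addition that $\tau\le h^2$, or that $|\partial_t^2p_i|\le B$ on $[0,\tau]\times D$. Then $\omega\le Ch$, and $\lambda\asymp h^{4/(\bar\beta+1)}$ gives
\[
\|\hat\phi^{\rm FD}_\lambda-\phi^*\|_{L^2_\rho}\le Ch^{\bar\beta/(\bar\beta+1)}.
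\]
\end{theorem}

The proof in \cite{Y} also uses a bound on $\partial_t^2p$, in its estimate of the numerical error. Our proof of \eqref{eq:FDbound} uses \ref{A1} only at $t=0$ and only on $\Omega$.

For the remaining results, set
\begin{equation}\label{eq:eps}
\eps_s=\frac{h^s}{h^2+\tau},\qquad\text{so that}\qquad \tfrac12h^{s-1}\le\eps_s\le h^{s-2}\quad\text{and}\quad\tau^2\le2\eps_3 .
\end{equation}

\begin{theorem}\label{thm:Du}
Assume \ref{A1}--\ref{A3} and let $m\ge\beta$. If $\tau\le\mu\le1$ and $\lambda\asymp\mu^{2m+2}$, then
\[
\|\hat\phi^{\rm Du}_\lambda-\phi^*\|_{L^2_\rho}\le C\Big(\mu^\beta+\frac{\eps_s+\tau^2}{\mu}\Big).
\]
For $\mu=(\eps_s+\tau^2)^{1/(\beta+1)}+\tau$, the error is at most $C\big((\eps_s+\tau^2)^{\beta/(\beta+1)}+\tau^\beta\big)$.
\end{theorem}

Define the minimax error
\[
\mathfrak M_s(h,\tau)=\sup_{b,\sigma}\ \inf_{\hat\phi}\ \sup_{p_1,\dots,p_N,\phi^*}\|\hat\phi-\phi^*\|_{L^2_\rho}.
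\]
The suprema are subject to \ref{A1}--\ref{A3}, and $\hat\phi$ ranges over all functions of the data \eqref{eq:data}. The following is the main result.

\begin{theorem}\label{thm:minimax}
Let $\beta>0$ and $s\ge3$, and let $B$, $R$ and $1/\rho_0$ be sufficiently large. For $s=3$ and all $0<\tau\le h\le h_0$,
\[
\mathfrak M_3(h,\tau)\asymp\Big(\frac{h^3}{h^2+\tau}\Big)^{\beta/(\beta+1)}+\tau^\beta,
\]
and the Duhamel estimator attains this order. For every $s\ge3$ we have $\mathfrak M_s\ge c\,\eps_s^{\beta/(\beta+1)}$, and this bound is attained whenever $\tau^{\min\{2,\beta+1\}}\le\eps_s$.
\end{theorem}

The quantity $\eps_s$ has a simple origin. A perturbation such as $h^s(1-\cos(2\pi x/h))$ is invisible on the grid. After time $\tau$, diffusion has raised its grid values to about $h^s\min\{1,\tau/h^2\}\asymp\tau\eps_s$. A change of size $\eps_s$ in $R_\phi p$ has the same effect.

\begin{remark}[Scope of the lower bounds]
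The bound $\eps_s^{\beta/(\beta+1)}$ already holds for $b=0$ and $\sigma=1$. For $s=3$, the term $\tau^\beta$ matters only if $\beta<1$ and $\tau\gg h^{3/(\beta+2)}$, and our example for it has $\sigma=0$. Both bounds hold for $N=1$, so no estimate that is uniform in $N$ under \ref{A1}--\ref{A3} can be better. They do not exclude faster rates on smaller classes, such as long records of a single smoothing diffusion.
\end{remark}

\begin{remark}[Small jumps]
The analysis in \cite{Y} is restricted to $r\in[\delta,R_0]$. If $\phi^*$ is supported there and the $r$-integrals are restricted accordingly, the proofs of Theorems~\ref{thm:FD} and \ref{thm:Du} apply without change.
\end{remark}

\subsection{Error decomposition and proofs of the theorems}

Taylor's formula gives
\begin{equation}\label{eq:Q}
Q[v](x,r)=r^2\int_{-1}^1(1-|z|)\,v''(x+rz)\,dz .
\end{equation}
Hence \ref{A1} and \ref{A2} imply $|Q_i|\le Br^2$, $Z\asymp1$, $\rho\asymp r^2$ and $\|T\|_{\rm HS}\le C$. By \ref{A3}, $\|\phi^*\|_{L^2_\rho}\le C$. For $0<\eta\le1$, we call a kernel $q$ \emph{$\eta$-accurate} if
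\[
\rho(r)\le C\rho_q(r)\quad\text{and}\quad\|q(\cdot,r)-Q(\cdot,r)\|_Y\le C\eta\sqrt{\rho_q(r)}\qquad(0<r\le R_0).
\]
We split the error as $(\hat\phi-\phi_\mu)+(\phi_\mu-\phi^*)$, where $\phi_\mu$ is supplied by the first lemma. The next two lemmas measure the numerical error in $Y$, before any normal equation is formed.

\begin{lemma}[Regularization error]\label{lem:reg}
Assume \ref{A1}--\ref{A3}, let $q$ be $\eta$-accurate, and let $0<\mu\le1$. There is a function $\phi_\mu$ such that, for every $m\ge\beta$,
\[
\|\phi_\mu-\phi^*\|_{L^2_\rho}\le C\Big(\mu^\beta+\frac\eta\mu\Big),\quad
\|\cR_q\phi_\mu-f\|_Y\le C(\mu^{\beta+1}+\eta),\quad
\|\phi_\mu\|_{\cH_q^m}\le R\mu^{\beta-m}.
\]
\end{lemma}

\begin{lemma}[Finite-difference error]\label{lem:FD}
Under \ref{A1}--\ref{A3}, the kernel in \eqref{eq:qFD} is $h$-accurate, $\|\tilde f-f\|_Y\le C(h+\omega)$, and $\omega\le C\sqrt\tau$.
\end{lemma}

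\begin{lemma}[Duhamel error]\label{lem:Du}
Under \ref{A1}--\ref{A3}, the kernel in \eqref{eq:qDu} is $h^{s-1}$-accurate and $\rho_q\asymp\rho$. Moreover, for all $\phi\in L^2_\rho$,
\[
\|(K-\cR_q)\phi\|_Y\le C_1\tau\|\phi\|_{L^2_{\rho_q}},\qquad\|K\phi^*-y\|_Y\le C(\eps_s+\tau^2).
\]
\end{lemma}

For the lower bounds, take $N=1$. We call two pairs $(p^+,\phi^+)$ and $(p^-,\phi^-)$ \emph{indistinguishable} if they give the same data \eqref{eq:data} and each is a probability solution, with $\phi^\pm\ge0$, that satisfies \ref{A1}--\ref{A3}. Each pair has its own $\rho$ and $\cL$, and the constants in the assumptions must be independent of $h$ and $\tau$.

\begin{lemma}[Aliasing in space]\label{lem:space}
Let $b=0$, $\sigma=1$, $s\ge3$ and $\beta>0$. There are indistinguishable pairs with $\|r(\phi^+-\phi^-)\|_{L^2}\ge c\,\eps_s^{\beta/(\beta+1)}$.
\end{lemma}

\begin{lemma}[Cancellation in time]\label{lem:time}
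Let $\sigma=0$, $s=3$ and $0<\beta<1$. For a fixed drift $b\in C_c^\infty(\R)$, there are indistinguishable pairs with $\|r(\phi^+-\phi^-)\|_{L^2}\ge c\,\tau^\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:FD}]
Since $\|\cL\|\le C$, we may replace $\beta$ by $\bar\beta$ after enlarging $R$. Put $\mu=\lambda^{1/4}$, $\hat u=\sqrt{\rho_q}\,\hat\phi_\lambda^{\rm FD}$ and $u_\mu=\sqrt{\rho_q}\,\phi_\mu$. The minimizer in \eqref{eq:FD} is given by $\hat u=(|T_q|^4+\lambda)^{-1}|T_q|^2T_q^*\tilde f$. Therefore
\[
\hat u-u_\mu=(|T_q|^4+\lambda)^{-1}|T_q|^2T_q^*(\tilde f-\cR_q\phi_\mu)-\lambda(|T_q|^4+\lambda)^{-1}u_\mu .
\]
Since $t^3/(t^4+\mu^4)\le1/\mu$ for $t\ge0$, Lemmas~\ref{lem:reg} and \ref{lem:FD} give
\[
\|\hat u-u_\mu\|_{L^2}\le\mu^{-1}\|\tilde f-\cR_q\phi_\mu\|_Y+\mu^4\|\phi_\mu\|_{\cH_q^4}\le C\Big(\mu^{\bar\beta}+\frac{h+\omega}\mu\Big).
\]
Together with $\rho\le C\rho_q$ and the bound on $\phi_\mu-\phi^*$, this proves \eqref{eq:FDbound}. If $\tau\le h^2$, then $\omega\le C\sqrt\tau\le Ch$. If $|\partial_t^2p_i|\le B$, then $\omega\le B\tau\le Bh$.
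\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Du}]
We use Natterer's comparison argument in Hilbert scales \cite{Nat}. By Lemma~\ref{lem:Du}, $K$ is bounded on $\cH_q^m$, so \eqref{eq:Du} has a unique minimizer. Put $\Theta=\mu^\beta+(\eps_s+\tau^2)/\mu$ and $\eta=h^{s-1}\le2\eps_s$. We have
\[
K\phi_\mu-y=(K-\cR_q)(\phi_\mu-\phi^*)+(\cR_q\phi_\mu-f)+(f-\cR_q\phi^*)+(K\phi^*-y).
\]
The third term has norm at most $C\eta\int\sqrt{\rho_q}\,|\phi^*|\le C\eta$. Lemmas~\ref{lem:reg} and \ref{lem:Du}, with $\tau\le\mu$, bound the other three by $C\mu\Theta$. Thus the functional in \eqref{eq:Du} is at most $C(\mu\Theta)^2$ at $\phi_\mu$, and hence also at its minimizer. For $\psi=\hat\phi_\lambda^{\rm Du}-\phi_\mu$, it follows that
\[
\|K\psi\|_Y+\mu^{m+1}\|\psi\|_{\cH_q^m}\le C\mu\Theta .
\]
Splitting the spectrum of $|T_q|$ at $\nu=2C_1\mu$ gives
\[
\|\psi\|_{L^2_{\rho_q}}\le\nu^{-1}\|\cR_q\psi\|_Y+\nu^m\|\psi\|_{\cH_q^m}\le C\Theta+\frac{C_1\tau}{\nu}\|\psi\|_{L^2_{\rho_q}}.
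\]
The last coefficient is at most $1/2$, so $\|\psi\|_{L^2_\rho}\le C\Theta$. Lemma~\ref{lem:reg} gives the same bound for $\phi_\mu-\phi^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Theorem~\ref{thm:Du} and \eqref{eq:eps}. For the lower bounds take $p_1=\dots=p_N$. An estimator returns the same function on two indistinguishable pairs, and both exploration densities are at least $cr^2$. Its error on one of the pairs is therefore at least $c\|r(\phi^+-\phi^-)\|_{L^2}$. Lemma~\ref{lem:space} gives $\mathfrak M_s\ge c\,\eps_s^{\beta/(\beta+1)}$. If $\beta<1$, Lemma~\ref{lem:time} gives $\mathfrak M_3\ge c\tau^\beta$. If $\beta\ge1$, this bound follows from $\tau^\beta\le\tau^{2\beta/(\beta+1)}\le(2\eps_3)^{\beta/(\beta+1)}$.
\end{proof}

\section{Conclusion}\label{sec:end}

Under the regularity and source conditions above, we have identified the optimal dependence of the error on the mesh size and the time step. Adaptive RKHS regression with finite differences is optimal when $\tau\le h^2$ and $\beta\le4$. Using Duhamel's formula and a fractional penalty makes it optimal for all $\tau\le h$ and all $\beta>0$.

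As in \cite[Theorem~3.2]{Y}, the parameter $\lambda$ is chosen a priori. We have not shown that the bi-level selection of \cite{Y} attains these rates, and we have not studied the cost of evaluating $S(t)$ numerically. For $s>3$, the minimax rate remains open when $\tau^{\min\{2,\beta+1\}}\gg\eps_s$.

\appendix
\section{Appendix: proofs of the lemmas}\label{app}

\subsection{Lemmas on the adaptive RKHS}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
The functions $v$ with $\|v\|_{W^{3,\infty}(\Omega)}\le B$ that satisfy the stated gap condition form a compact subset of $C^2(\Omega)$. By \eqref{eq:Q}, the function $(v,r)\mapsto r^{-2}\int_D|Q[v](x,r)|\,dx$ extends continuously to $r=0$, with value $\int_D|v''|$. This value is positive, because $v$ is not affine on $D$. For $r>0$ the function is positive as well: the rightmost maximum point $x_*$ of $v$ on $\Omega$ lies in the interior of $D$, and $Q[v](x_*,r)<0$. By compactness the minimum is positive.
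\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\emph{Step 1: the weight.} Accuracy gives $|\rho_q-\rho|\le C\eta\sqrt{\rho_q}$, and hence $|\sqrt{\rho_q}-\sqrt\rho|\le C\eta$. So $\vartheta=\sqrt{\rho/\rho_q}$ satisfies $\vartheta\le C$ and $|\vartheta-1|\le C\eta/r$. The kernel of $T_q-T$ is
\[
\frac{q-Q}{\sqrt{\rho_q}}+(\vartheta-1)\frac Q{\sqrt\rho},\qquad\text{where }\frac{|Q_i|}{\sqrt\rho}\le Cr .
\]
It follows that
\begin{equation}\label{eq:HS}
\|T_q-T\|_{\rm HS}\le C\eta,\qquad\big\|(\vartheta-1)|T|\big\|=\|(\vartheta-1)T^*\|\le C\eta .
\end{equation}

\emph{Step 2: the comparison function.} Write $u^*=\sqrt\rho\,\phi^*=|T|^\beta w_0$ with $\|w_0\|_{L^2}\le R$. Set
\[
g(t)=t^\beta\min\{1,(t/\mu-1)_+\},\qquad u_\mu=g(|T_q|)w_0,\qquad\phi_\mu=u_\mu/\sqrt{\rho_q}.
\]
Since $g$ vanishes on $[0,\mu]$, we get $\|\phi_\mu\|_{\cH_q^m}\le R\mu^{\beta-m}$ for $m\ge\beta$.

We use the known inequality $\|F(X)-F(X')\|_{\rm HS}\le\operatorname{Lip}(F)\|X-X'\|_{\rm HS}$ for compact self-adjoint $X,X'$. It follows by taking matrix entries between an eigenbasis of $X$ and one of $X'$. Apply it to
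\[
X=\begin{pmatrix}0&T^*\\T&0\end{pmatrix},\qquad X'=\begin{pmatrix}0&T_q^*\\T_q&0\end{pmatrix}.
\]
On bounded intervals, $g(|t|)$ and $tg(|t|)$ have Lipschitz constants at most $C/\mu$ and $C$, respectively. Evaluating at $(w_0,0)$ gives
\[
\|u_\mu-g(|T|)w_0\|\le C\eta/\mu,\qquad\|T_qu_\mu-Tg(|T|)w_0\|\le C\eta .
\]
Also, $|g(t)-t^\beta|\le(2\mu)^\beta\one_{\{t\le2\mu\}}$. Hence $\|u_\mu-u^*\|\le C(\mu^\beta+\eta/\mu)$ and
\[
\|\cR_q\phi_\mu-f\|_Y=\|T_qu_\mu-Tu^*\|_Y\le C(\mu^{\beta+1}+\eta).
\]

\emph{Step 3: return to $L^2_\rho$.} Splitting the spectrum of $|T|$ at $\mu$, write $u^*=u_0+|T|u_1$ with $\|u_0\|\le R\mu^\beta$ and $\|u_1\|\le C/\mu$. By \eqref{eq:HS}, $\|(\vartheta-1)u^*\|\le C(\mu^\beta+\eta/\mu)$. The remaining claim follows from
\[
\|\phi_\mu-\phi^*\|_{L^2_\rho}=\|\vartheta u_\mu-u^*\|\le C\|u_\mu-u^*\|+\|(\vartheta-1)u^*\|.\qedhere
\]
\end{proof}

\subsection{Numerical errors}

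\begin{proof}[Proof of Lemma~\ref{lem:FD}]
By \ref{A1}, $|\partial_xQ_i|\le Br^2$ and $|\partial_rQ_i|\le2Br$. Let $r_k=kh$. For $x$ in the cell of $x_j$ and $r\in(r_{k-1},r_k]$,
\[
|Q_i(x_j,r_k)-Q_i(x,r_k)|\le Bhr_k^2,\qquad|Q_i(x,r_k)-Q_i(x,r)|\le2Bhr_k .
\]
The first bound and \ref{A2} give $Z\rho_q(r)\ge(\rho_0-Ch)r_k^2\ge\rho_0r_k^2/2$. Thus $\rho\le C\rho_q$ and $|q_i-Q_i|\le Chr_k\le Ch\sqrt{\rho_q}$, so $q$ is $h$-accurate.

We have $bp_i(0)\in W^{2,\infty}$ and $\sigma^2p_i(0)\in W^{3,\infty}$. By Taylor's formula, $|(A_h-A)p_i(0)|\le Ch$ at the nodes. Moreover, $|f_i'|\le B\int r^2|\phi^*|\le C$. By \eqref{eq:FP}, $|\tilde f_i-f_i|\le\omega+Ch$ on $D$.

Finally, $v=p_i(t)-p_i(0)$ is $O(\tau)$ in $W^{1,\infty}(\Omega)$ and $O(1)$ in $W^{3,\infty}(\Omega)$. By interpolation it is $O(\sqrt\tau)$ in $W^{2,\infty}(\Omega)$. So $\partial_tp_i(t)-\partial_tp_i(0)=(A+R_{\phi^*})v$ is $O(\sqrt\tau)$ on $D$, which gives $\omega\le C\sqrt\tau$.
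\end{proof}

The next lemma collects the estimates needed for the Duhamel estimator. Part (iii) is proved by the Davies--Gaffney method of exponential weights.

\begin{lemma}\label{lem:tools}
Under \ref{A1} and \ref{A2}, the following hold.
\begin{enumerate}
\item[(i)] $\|v-I_hv\|_{H^k}\le Ch^{n-k}\|v\|_{H^n}$ for $0\le k\le n$ and $1\le n\le s$.
\item[(ii)] $\|R_\phi v\|_{H^k}\le C\|\phi\|_{L^2_\rho}\|v\|_{H^{k+1/2}}$ for real $k\ge0$.
\item[(iii)] For $0\le t\le\tau$ and $0\le k\le1$,
\[
\|S(t)v\|_{H^k}\le C\|v\|_{H^k},\qquad\|S(t)v-v\|_{H^k}\le Ct\|v\|_{H^{k+2}}.
\]
For $k\in\{0,1\}$ and every bounded interval $I$,
\begin{equation}\label{eq:local}
\|S(t)v\|_{H^k(I)}\le C\|v\|_{H^k(I^d)}+C\tau^2\|v\|_{H^k}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Fourier transform of $I_hv$ is $\one_{\{|\xi|\le\pi/h\}}\sum_l\hat v(\xi+2\pi l/h)$. For $|\xi|\le\pi/h$ we have $\sum_{l\ne0}|\xi+2\pi l/h|^{-2n}\le Ch^{2n}$. By Cauchy--Schwarz, the terms with $l\neq0$ contribute at most $Ch^{n-k}\|v\|_{H^n}$. The frequencies $|\xi|>\pi/h$ of $v$ obey the same bound.

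(ii) The symbol of $R_\phi$ is $2\int(\cos r\xi-1)\phi(r)\,dr$. Its modulus is at most
\[
2\|r\phi\|_{L^2}\Big(\int_0^\infty\frac{(1-\cos r\xi)^2}{r^2}\,dr\Big)^{1/2}\le C\|\phi\|_{L^2_\rho}|\xi|^{1/2}.
\]

(iii) Write $A_\tau v=a_2v''+a_1v'+a_0v$. Then $a_2\ge\tau^2$ and $\|a_l\|_{W^{l+1,\infty}}\le C$. With domain $H^2$, this uniformly elliptic operator generates an analytic semigroup on $L^2$. Let $v(t)=S(t)v_0$ with $v_0\in H^2$; then $v(t)\in H^3$ for $t>0$. For a smooth positive weight $\varpi$ that is constant near infinity, integration by parts gives
\[
\frac d{dt}\int\varpi v^2=-2\int\varpi a_2(v')^2+\int\big[(\varpi a_2)''-(\varpi a_1)'+2\varpi a_0\big]v^2 .
\]
The derivative $v'$ solves an equation of the same form, with coefficients $a_2$, $a_1+a_2'$, $a_0+a_1'$ and source $a_0'v$. Suppose $|\varpi'|+|\varpi''|\le C\varpi/\tau$. By Gronwall's inequality, each of $\int\varpi v^2$ and $\int\varpi(v^2+(v')^2)$ then grows by at most a constant factor on $[0,\tau]$. By density this extends to $v_0\in L^2$ and $v_0\in H^1$, respectively.

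Taking $\varpi=1$ and interpolating gives the first bound. The second follows from $S(t)v-v=\int_0^tS(t')A_\tau v\,dt'$, because $A_\tau:H^{k+2}\to H^k$ is uniformly bounded for $0\le k\le1$. For \eqref{eq:local}, take $\varpi=e^{-\theta/\sqrt\tau}$, where $\theta\ge0$ is smooth, vanishes on $I$ and equals $1$ outside $I^d$. Then use $e^{-1/(2\sqrt\tau)}\le C\tau^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Du}]
The estimates are uniform in $i$, so we drop this index. We use Lemma~\ref{lem:tools} throughout. Put $P(t)=\chi p(t)$ and $e(t)=P(t)-I_hP(t)$. Then $\|e(t)\|_{H^k}\le Ch^{s-k}$ for $0\le k\le s$, and $\|P^h\|_{H^3}\le C$.

\emph{Step 1: the kernel.} We have $Q-q=Q[e(0)]$ on $D$, and
\[
\|Q[e(0)](\cdot,r)\|_{L^2}\le\min\{2r\|e(0)\|_{H^1},\,r^2\|e(0)\|_{H^2}\}\le C\min\{rh^{s-1},r^2h^{s-2}\}.
\]
The second entry gives $\rho_q\asymp\rho\asymp r^2$ for small $h$. The first then gives $h^{s-1}$-accuracy.

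\emph{Step 2: the operator.} Since $\tau y=I_h(P(\tau)-P(0))-(S(\tau)P^h-P^h)$, we have $\|y\|_{H^1}\le C$. Hence $\|\tilde p(t)-P^h\|_{H^1}\le C\tau$. Now
\[
K\phi-R_\phi P^h=\frac1\tau\int_0^\tau\Big[S(\tau-t)R_\phi(\tilde p(t)-P^h)+(S(\tau-t)-1)R_\phi P^h\Big]dt .
\]
As $\|R_\phi P^h\|_{H^2}\le C\|\phi\|_{L^2_\rho}$, both terms have $L^2$ norm at most $C\tau\|\phi\|_{L^2_\rho}$. This proves the bound on $K-\cR_q$.

\emph{Step 3: the exact solution.} By \eqref{eq:FP},
\[
\partial_tP=A_\tau P+F+E-\tau^2P'',\qquad F=\chi R_{\phi^*}(\chi_1p),\qquad E=\chi Ap-A(\chi p).
\]
Duhamel's formula gives $P(t)=S(t)P(0)+z(t)$ with $z=z_1+z_2$, where
\[
z_1(t)=\int_0^tS(t-t')F(t')\,dt',\qquad z_2(t)=\int_0^tS(t-t')(E-\tau^2P'')(t')\,dt'.
\]
The commutator $E$ is bounded in $H^1$ and vanishes on $\Omega^{3d}$. So \eqref{eq:local} gives $\|z_2(t)\|_{H^1(\Omega^{2d})}\le C\tau^3$. Next, $\|F(t)\|_{H^{5/2}}\le C$ and $\|F(t)-F(0)\|_{H^{1/2}}\le C\tau$. Therefore
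\[
z_1(t)-tF(0)=\int_0^t\big[S(t-t')(F(t')-F(0))+(S(t-t')-1)F(0)\big]dt'
\]
is $O(\tau^2)$ in $H^{1/2}$. Fix a smooth $\chi_0$ supported in $\Omega^{2d}$ and equal to $1$ on $\Omega^d$. We obtain
\begin{equation}\label{eq:z}
\big\|\chi_0\big(z(t)-\tfrac t\tau z(\tau)\big)\big\|_{H^{1/2}}\le C\tau^2 .
\end{equation}

\emph{Step 4: the sampling error.} Let $e_*=e(\tau)-S(\tau)e(0)$, so that $\tau y=z(\tau)-e_*$. Directly, $\|e_*\|_{L^2}\le Ch^s$ and $\|e_*\|_{H^1}\le Ch^{s-1}$. Since $\|P(\tau)-P(0)\|_{H^{s-2}}\le C\tau$, we also have
\[
\|e_*\|_{L^2}\le\|e(\tau)-e(0)\|_{L^2}+C\tau\|e(0)\|_{H^2}\le C\tau h^{s-2}.
\]
As $\min\{h^s,\tau h^{s-2}\}\le2\tau\eps_s$, this yields
\begin{equation}\label{eq:y}
\|y-z_1(\tau)/\tau\|_{L^2(D)}\le C(\eps_s+\tau^2).
\end{equation}

\emph{Step 5: consistency.} We have
\[
\tilde p(t)-P(t)=-S(t)e(0)-\tfrac t\tau e_*+\tfrac t\tau z(\tau)-z(t).
\]
By \eqref{eq:z}, $\|\chi_0(\tilde p-P)\|_{H^{1/2}}\le C(h^{s-1}+\tau^2)$. On $D^d$, the function $R_{\phi^*}\tilde p-F$ equals $R_{\phi^*}(\chi_0(\tilde p-P))$. It is thus $O(h^{s-1}+\tau^2)$ in $L^2(D^d)$, and it is bounded in $L^2(\R)$. By \eqref{eq:local},
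\[
K\phi^*-\frac{z_1(\tau)}\tau=\frac1\tau\int_0^\tau S(\tau-t)\big(R_{\phi^*}\tilde p(t)-F(t)\big)\,dt
\]
is $O(h^{s-1}+\tau^2)$ in $L^2(D)$. Combining this with \eqref{eq:y} and $h^{s-1}\le2\eps_s$ completes the proof.
\end{proof}

\subsection{Indistinguishable solutions}

We verify source conditions with the moment inequality, a consequence of the spectral theorem and H\"older's inequality. If $\varphi=\cL^kw'$ and $0<\beta\le2k$, then
\begin{equation}\label{eq:moment}
\varphi=\cL^{\beta/2}w\quad\text{with}\quad\|w\|_{L^2_\rho}\le\|\varphi\|_{L^2_\rho}^{1-\beta/(2k)}\|w'\|_{L^2_\rho}^{\beta/(2k)}.
\end{equation}
We also need a function that changes one sample of the first snapshot and no sample of the second.

\begin{lemma}\label{lem:cardinal}
For each $t>0$ there is a real Schwartz function $\Lambda$ with $\int\Lambda=0$ such that, for all $j\in\mathbb Z$ and $l\ge0$,
\[
\Lambda(j)=\delta_{j0},\qquad(e^{t\partial_x^2}\Lambda)(j)=0,\qquad|\Lambda^{(l)}(x)|\le C_l\,\frac{1+1/t}{1+x^2}.
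\]
\end{lemma}

\begin{proof}
Choose $\theta\in C_c^\infty(2\pi,6\pi)$ with $\sum_l\theta(\xi+2\pi l)=1$. Put
\[
\gamma(\xi)=\frac1{e^{4\pi t(\xi+\pi)}-1},\qquad\hat\Lambda(\xi)=\big(\theta(1+\gamma)\big)(\xi-2\pi)-(\theta\gamma)(\xi).
\]
The $2\pi$-periodization of $\hat\Lambda$ is $1$. That of $e^{-t\xi^2}\hat\Lambda$ is $0$, because $(1+\gamma(\xi))e^{-t(\xi+2\pi)^2}=\gamma(\xi)e^{-t\xi^2}$. This gives the values at the integers. Also, $\hat\Lambda(0)=0$. Since $z^{l+1}\frac{d^l}{dz^l}(e^z-1)^{-1}$ is bounded on $(0,\infty)$, we have $|\gamma^{(l)}|\le C_l/t$ on $[2\pi,6\pi]$. Two integrations by parts in the inversion formula give the decay bounds. Finally, take the real part of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:space}]
Let $n=s+1$ and $\mu=\eps_s^{1/(\beta+1)}$, and fix an integer $k\ge\beta/2$. Fix a positive probability density $p^\circ$ that is smooth away from $0$, equals $c_0(1+x^2+x_+^s)$ on $U$, and is a multiple of $x^{-2}$ for large $|x|$. With $\kappa=c_0s!$, the distribution $(p^\circ)^{(n)}-\kappa\delta_0$ is a smooth function that vanishes on $U$ and is $O((1+x^2)^{-1})$.

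We use the norms $[v]_l=\max_{j\le l}\|(1+x^2)v^{(j)}\|_\infty$. For bounded $\varphi$, the operator $R_\varphi$ is bounded in each of them, with norm at most $C\|\varphi\|_\infty$, and $\int R_\varphi v=0$. These convolution operators commute with each other and with the heat semigroup. The solution of \eqref{eq:FP} is therefore $e^{t\partial_x^2/2}e^{tR_\phi}p(0)$. It is a probability solution if $\phi\ge0$ and $p(0)$ is a probability density. It satisfies \ref{A1} if $\|\phi\|_\infty$ and $[p(0)]_s$ are bounded.

\emph{Step 1: a positive L\'evy density satisfying the source condition.} Let $p=p^\circ+v$ with $v\in C^2$ bounded and $\|v''\|_\infty\le c_0$. By \eqref{eq:Q}, $c_0\le Q[p]/r^2\le C$ on $D\times(0,R_0]$, so \ref{A2} holds. The operator $\cL$ belonging to the initial density $p$ is
\[
\cL_p\varphi(r)=Z_p\,\frac{\int_DQ[p](x,r)\,R_\varphi p(x)\,dx}{\int_DQ[p](x,r)\,dx},\qquad Z_p\asymp1 .
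\]
Thus $\cL_p\varphi(r)$ is $Z_p$ times an average of $R_\varphi p$. It follows that $\|\cL_p\varphi\|_\infty\le C\int r^2|\varphi|$, and that $\Phi(p):=\cL_p^k\one$ takes values in a fixed interval $[c_2,C_2]$ with $c_2>0$. The function $\Phi(p)$ satisfies \ref{A3} for $\cL_p$. By \eqref{eq:Q}, $\Phi$ is continuous from $C^2(\Omega)$ to $C[0,R_0]$ on this set of $p$.

Put $\phi^\circ=\Phi(p^\circ)$ and $\varkappa(r)=r^{-2}\|Q[v](\cdot,r)\|_\infty$. Replacing $p^\circ$ by $p$ changes $Q/r^2$ by at most $\varkappa$, changes $Z$ by at most $C\|v\|_\infty$, and changes $R_\varphi p^\circ$ by at most $C\|v\|_\infty\|\varphi\|_\infty$. Hence
\[
|(\cL_p-\cL_{p^\circ})\varphi|\le C\|\varphi\|_\infty(\varkappa+\|v\|_\infty).
\]
Since $\int r^2\varkappa\le C\|v\|_\infty$, telescoping $\cL_p^k-\cL_{p^\circ}^k$ gives
\begin{equation}\label{eq:Phi}
|\Phi(p)-\phi^\circ|\le C(\varkappa+\|v\|_\infty)\le C\min\big\{r^{-2}\|v\|_\infty,\ r^{-1}\|v\|_{W^{1,\infty}}\big\}.
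\end{equation}

\emph{Step 2: the first pair.} In this step $\rho$ and $\cL$ belong to $p^\circ$. Fix an open interval $J$ with closure in $(0,\min\{R_0,L-R_0\})$. On $J$, the function $\rho=Z^{-1}\int_DQ[p^\circ]\,dx$ is a positive polynomial. For $u\in C_c^\infty(J)$, let $u_e(x)=u(|x|)$, which is supported in the interior of $D$. Since $\int u^{(2n)}=0$, on $D$ we have
\[
R_{u^{(2n)}}p^\circ=u_e^{(2n)}*p^\circ=u_e^{(n)}*(p^\circ)^{(n)}=\kappa u_e^{(n)}.
\]
Integrating by parts $n$ more times gives, for all $r\in(0,R_0]$,
\[
\rho(r)\,\cL(u^{(2n)})(r)=\kappa\int_DQ[p^\circ](x,r)\,u_e^{(n)}(x)\,dx=2(-1)^n\kappa^2u(r).
\]
So the differential operator $\mathcal Du=(-1)^n(\rho u)^{(2n)}/(2\kappa^2)$ preserves $C_c^\infty(J)$ and satisfies $\cL\mathcal Du=u$ there.

Fix $0\ne\zeta\in C_c^\infty(J)$ and define
\[
\psi(r)=\mu^{\beta+1}\frac{d^n}{dr^n}\big[\zeta(r)\cos(\mu^{-1/n}r)\big].
\]
For small $h$, we have $\|\psi\|_\infty\le C\mu^\beta$, $\|r\psi\|_{L^2}\ge c\mu^\beta$ and $\|\mathcal D^k\psi\|_\infty\le C\mu^{\beta-2k}$. Since $\psi=\cL^k\mathcal D^k\psi$, \eqref{eq:moment} shows that $\psi$ satisfies \ref{A3} with a fixed radius. Moving the $n$ derivatives in $\psi$ onto $p^\circ$ gives
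\begin{equation}\label{eq:psi}
[R_\psi p^\circ]_0\le C\mu^{\beta+1}=C\eps_s .
\end{equation}
The first pair is given by $p^+(0)=p^\circ$ and $\phi^+=\phi^\circ+\psi$. For small $h$ we have $\phi^+>0$, and \ref{A1}--\ref{A3} hold.

\emph{Step 3: matching the data.} Let
\[
\mathcal K=\Big\{\phi\in C[0,R_0]:\ 0\le\phi\le C_2,\ \int r^2|\phi-\phi^\circ|\,dr\le\eps_s\Big\}.
\]
For $\phi\in\mathcal K$, put $\varphi=\phi^+-\phi$ and
\[
v_1=e^{\tau R_\varphi}p^\circ-p^\circ=\int_0^\tau e^{tR_\varphi}R_\varphi p^\circ\,dt .
\]
By \eqref{eq:Q}, $[R_{\phi^\circ-\phi}\,p^\circ]_0\le C\eps_s$. With \eqref{eq:psi}, this gives $[v_1]_0\le C\tau\eps_s$. Also, $[v_1]_s\le C\tau$.

Take $\Lambda$ from Lemma~\ref{lem:cardinal} with $t=\tau/(2h^2)$. For a vector $\bg=(g_j)_{x_j\in W}$, let $a_\bg(x)=\sum_jg_j\Lambda(x/h-j)$. Since $\sum_{x_j\in W}(1+|x/h-j|^2)^{-1}\le C(1+x^2)^{-1}$,
\begin{equation}\label{eq:ag}
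[a_\bg]_l\le C\,\frac{h^2+\tau}\tau\,h^{-l}|\bg|_\infty\qquad(0\le l\le s).
\end{equation}
We choose $\bg$ so that $v=v_1+e^{-\tau R_\phi}a_\bg$ vanishes at the nodes in $W$. This is the linear system
\[
g_j+\big((e^{-\tau R_\phi}-1)a_\bg\big)(x_j)=-v_1(x_j)\qquad(x_j\in W).
\]
By \eqref{eq:ag}, the second term is at most $C(h^2+\tau)|\bg|_\infty\le\frac12|\bg|_\infty$. So the system has a unique solution, which depends continuously on $\phi$ and satisfies $|\bg|_\infty\le C\tau\eps_s$. Write $v=V(\phi)$. By \eqref{eq:ag} and $\tau\eps_s\le h^s$,
\begin{equation}\label{eq:v}
[v]_0\le Ch^s,\qquad[v]_s\le C,\qquad\|v^{(l)}\|_\infty\le Ch^{s-l}\quad(0\le l\le s),
\end{equation}
where the last bound follows from the first two by interpolation.

We have $\int v=0$ and $p^\circ\ge c(1+x^2)^{-1}$. For small $h$, the function $p^\circ+v$ is therefore a probability density to which Step~1 applies. It agrees with $p^\circ$ at the nodes in $W$. Moreover,
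\[
e^{\tau R_\phi}(p^\circ+v)=e^{\tau R_{\phi^+}}p^\circ+a_\bg,
\]
and $e^{\tau\partial_x^2/2}a_\bg$ vanishes at every node. So the solution with initial density $p^\circ+V(\phi)$ and L\'evy density $\phi$ has exactly the data of the first pair.

\emph{Step 4: the second pair.} It remains to choose $\phi$ so that it satisfies the source condition for its own initial density. Consider the map $\phi\mapsto\Phi(p^\circ+V(\phi))$. By \eqref{eq:Phi}, \eqref{eq:v} and \eqref{eq:eps},
\[
\int r^2\big|\Phi(p^\circ+V(\phi))-\phi^\circ\big|\,dr\le Ch^s\le\eps_s
\]
for small $h$. So the map sends the nonempty closed convex set $\mathcal K$ into itself. It is continuous. Its image is relatively compact, because $V(\mathcal K)$ is bounded in $W^{3,\infty}(\Omega)$ and hence relatively compact in $C^2(\Omega)$. Schauder's theorem gives a fixed point $\phi^-$.

Put $p^-(0)=p^\circ+V(\phi^-)$. Then $\phi^-=\Phi(p^-(0))$ satisfies \ref{A3} by Step~1, and the two pairs are indistinguishable. By \eqref{eq:Phi} and \eqref{eq:v}, $\|r(\phi^--\phi^\circ)\|_{L^2}\le Ch^{s-1}\le C\mu^{\beta+1}$. Hence, for small $h$,
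\[
\|r(\phi^+-\phi^-)\|_{L^2}\ge c\mu^\beta-C\mu^{\beta+1}\ge\tfrac c2\,\eps_s^{\beta/(\beta+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Put $X=x+x_0$, with $x_0$ so large that $X\ge1$ on $W^{3R_0}$. Fix a smooth positive probability density $\bar p$ with bounded derivatives and $\bar p=c_0X^3$ on $W^{3R_0}$. Fix $b\in C_c^\infty(\R)$ with $|b|\le1/4$ and $b=b_0X^2$ on $W$, where $b_0>0$. Now $Av=-(bv)'$. For bounded $\phi$, the flow $e^{t(A+R_\phi)}$ is a bounded perturbation of transport, so it is bounded on each $W^{l,\infty}(\R)$ for $t\le1$.

\emph{Step 1: the first pair.} Let $p^+(0)=\bar p-\frac\tau2A\bar p$. For small $\tau$ this is a positive probability density. On $\Omega$ it equals $c_0(X^3+\frac52b_0\tau X^4)$, so that
\[
Q[p^+(0)](x,r)=c_0(6X+30b_0\tau X^2)\,r^2+5b_0c_0\tau\,r^4 .
\]
In particular, $\rho\asymp r^2$. Choose $\alpha\in(0,R_0^2)$ so that $\psi_0=(r^4-\alpha r^2)/\rho$ satisfies $\int r^2\psi_0\,dr=0$. Then $\|\psi_0\|_\infty\le C$ and $\|r\psi_0\|_{L^2}\ge c$.

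The Gram matrix of $6X+30b_0\tau X^2$ and $1$ in $L^2(D)$ is uniformly invertible for small $\tau$. Hence there is $y_0\in L^2(D)$ with $\|y_0\|\le C/\tau$ and
\[
\int_DQ[p^+(0)](x,r)\,y_0(x)\,dx=r^4-\alpha r^2 .
\]
This says that $\sqrt\rho\,\psi_0=T^*y_0$. By the polar decomposition, $\psi_0=\cL^{1/2}w'$ with $\|w'\|_{L^2_\rho}\le C/\tau$. By \eqref{eq:moment} with $k=1/2$, the function $\psi=\tau^\beta\psi_0$ satisfies \ref{A3} with a fixed radius.

For any initial density with $c\le p''\le C$ on $\Omega$, we have $\sqrt\rho=T^*(1/Z)$. So the constant function $\one$ satisfies \ref{A3} with a fixed radius for every such density. We set $\phi^+=\one+\psi$, which is positive for small $\tau$, and $\phi^-=\one$.

\emph{Step 2: the effect of $\psi$ cancels.} Let
\[
\Gamma=e^{\tau(A+R_\one+R_\psi)}p^+(0)-e^{\tau(A+R_\one)}p^+(0).
\]
Expand both flows to second order in $\tau$, with remainders in $L^\infty$, and use $R_\psi R_\one=R_\one R_\psi$:
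\begin{align*}
\Gamma&=\tau R_\psi\big(\bar p-\tfrac\tau2A\bar p\big)+\tfrac{\tau^2}2\big(AR_\psi+R_\psi A+2R_\one R_\psi+R_\psi^2\big)\bar p+O(\tau^3)\\
&=\tau R_\psi\bar p+\tfrac{\tau^2}2(A+2R_\one+R_\psi)R_\psi\bar p+O(\tau^3).
\end{align*}
On $W^{2R_0}$ we have $R_\psi\bar p=6c_0X\int r^2\psi\,dr=0$. Thus $|\Gamma|\le C\tau^3$ on $W$.

\emph{Step 3: the second pair.} Fix an odd $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta(z)=z$ for $|z|\le\frac14$. Let $v(x)=h\sum_{x_j\in W}g_j\zeta(x/h-j)$. This function vanishes at all nodes and has integral zero. If $\Xi$ is the flow of $b$ at time $-\tau$, then $e^{\tau A}v=(v\circ\Xi)\,\Xi'$, and
\[
|\Xi(x)-x|\le h/4,\qquad\Xi(x)-x=-\tau b(x)+O(\tau^2),\qquad\Xi'=1+O(\tau).
\]
Adding $R_\one$ to the generator changes the result by $O(\tau\|v\|_\infty)$. Therefore
\[
\big(e^{\tau(A+R_\one)}v\big)(x_j)=-\tau b(x_j)g_j+O(\tau h|\bg|_\infty).
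\]
Since $b\ge b_0$ on $W$, for small $h$ we can choose $\bg$ so that these values equal $\Gamma(x_j)$ for all $x_j\in W$, with $|\bg|_\infty\le C\tau^2$. Then
\[
\|v^{(l)}\|_\infty\le C\tau^2h^{1-l}\le Ch^{3-l}\qquad(0\le l\le3).
\]
So $p^-(0)=p^+(0)+v$ is a probability density that is bounded in $W^{3,\infty}$ and uniformly convex on $\Omega$. Both pairs satisfy \ref{A1}--\ref{A3}, and their data coincide by construction. Finally, $\|r(\phi^+-\phi^-)\|_{L^2}=\|r\psi\|_{L^2}\ge c\tau^\beta$.
\end{proof}

\end{document}
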